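# IDENTIFYING A DISJUNCTION OF TWO VARIABLES BY THREE BISECTIONS: A SHORT PROOF OF TOŠIĆ'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tošić proved that, for an explicit sequence $t_k$ ($k\geqslant 2$), the worst-case number of adaptive tests needed to identify a disjunction of two out of $t_k$ variables is exactly $k$. We derive this from ordinary bisection and one fixed table of eight intervals.

**1.** Let $B_2=\{0,1\}$, and let $f:B_2^n\to B_2$ be an unknown member of a known class of Boolean functions. In a *test* we choose a vector $\tilde\alpha\in B_2^n$ and learn $f(\tilde\alpha)$. The choice may depend on all earlier answers.

**Definition.** A *strategy* for the class is a finite binary tree whose inner nodes carry tests and whose two edges below each inner node carry the answers 0 and 1, such that different functions of the class lead to different leaves. Its *length* is the largest number of tests on a path from the root. A strategy of least length is *optimal*.

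In the matrix notation of [1], the length is the largest number of rows. A strategy of length $\ell$ has at most $2^\ell$ leaves, so it distinguishes at most $2^\ell$ functions.

Identifying $x_i\vee x_j$ is the group testing problem with two defectives. Tošić [1] (see also [2]) proved Theorem 2 below by an induction with two decision schemes, supported by six relations among the numbers $t_k$, the Fibonacci numbers and the powers of two. More elaborate strategies, which handle more variables when the number of tests is large, are due to Chang, Hwang and Lin [3] and to Deppe and Lebedev [4]. The bound $\lceil\log_2|E|\rceil+1$ for finding an edge of a graph with edge set $E$ (Damaschke [5], Triesch [6]) exceeds the value in Theorem 2 by one.

We borrow the idea of ordering the variables, finding the extreme defective first, and then searching for the other one. It underlies the nested procedures of Hwang, Song and Du [7] and Triesch's argument with Kraft's inequality [6], which is the closest earlier method known to us. Finishing with bisections inside blocks already occurs in [1]. Our contribution is the observation that a single partition into eight blocks, suitably scaled, serves for all $k\geqslant4$. No result of the cited papers is used in the proofs.

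**2.** Our only search procedure is bisection:

(B) *An integer $z$ known to lie among at most $2^s$ given consecutive integers can be found by at most $s$ questions of the form "is $z>c$?"*

Indeed, a question at the middle of the range leaves at most $2^{s-1}$ consecutive candidates, and we repeat. This already settles the preliminary problem of [1].

**Theorem 1.** *An optimal strategy for the projections $f(x_1,\dots,x_n)=x_i$, $1\leqslant i\leqslant n$, has length $\lceil\log_2 n\rceil$.*

*Proof.* On the vector with ones exactly in the positions greater than $c$, the value of $f$ is 1 iff $i>c$. So (B) gives the upper bound, and counting leaves gives the lower bound. ∎

**3.** We turn to the main problem.

(P) Determine the length of an optimal strategy for the functions $f(x_1,\dots,x_n)=x_i\vee x_j$, $1\leqslant i<j\leqslant n$.

**Theorem 2** (Tošić [1]). *Let $F_1=F_2=1$ and $F_m=F_{m-1}+F_{m-2}$ for $m\geqslant3$, and put*

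$$t_{2m}=F_m+2^m,\qquad t_{2m+1}=F_m+2^m+2^{m-1}\qquad(m\geqslant1).$$

*For every $k\geqslant2$, an optimal strategy for* (P) *with $n=t_k$ has length $k$.*

*Proof. Lower bound.* Since $F_m\geqslant1$, we have $t_{2m}-1\geqslant2^m$ and $t_{2m+1}-1\geqslant\frac32\cdot2^m$. In both cases $(t_k-1)^2\geqslant2^k$. The class therefore contains $t_k(t_k-1)/2>2^{k-1}$ functions, and $k-1$ tests do not suffice.

*Upper bound.* For $k=2,3$ we have $t_k=k+1$, and it is enough to test the first $k$ unit vectors. Let $k\geqslant4$, and write

$$f=x_u\vee x_{v+1},\qquad 1\leqslant u\leqslant v\leqslant t_k-1 .$$

Each of $u$ and $v$ can be compared with any integer $c$ by one test:

- on the vector with ones exactly in the positions $\leqslant c$, the value of $f$ is 0 iff $u>c$;
- on the vector with ones exactly in the positions $>c+1$, the value of $f$ is 1 iff $v>c$.

Thus (B) applies to both.

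For $q=2^r$, $r\geqslant0$, cut the integers of $(0,13q]$ into eight consecutive *blocks* with right endpoints

$$4q,\quad 6q,\quad 8q,\quad 9q,\quad 10q,\quad 11q,\quad 12q,\quad 13q .$$

Suppose that $v$ is known to lie in the first $2^h$ blocks, where $0\leqslant h\leqslant3$. We bisect three times. First we find the block $(a,b]$ containing $v$, by $h$ comparisons of $v$ with endpoints. Then we find $v$ in $(a,b]$. Finally we find $u$, which lies in $(0,b]$ because $u\leqslant v$. Table 1 bounds the costs of the last two steps.

| block $(a,b]$ | $b-a$ | $b$ is at most | tests for $v$ | tests for $u$ |
|---|---|---|---|---|
| 1st | $4q$ | $4q$ | $r+2$ | $r+2$ |
| 2nd, 3rd | $2q$ | $8q$ | $r+1$ | $r+3$ |
| 4th to 8th | $q$ | $16q$ | $r$ | $r+4$ |

*Table 1*

In every row the two costs add up to $2r+4$, so $h+2r+4$ tests identify $f$.

For $k=4,5$ take $r=0$. As $t_4-1=4$ and $t_5-1=6$, we may take $h=0$ and $h=1$ respectively, which gives 4 and 5 tests.

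For $k=2m$ or $k=2m+1$ with $m\geqslant3$, take $r=m-3$. We have

$$F_m\leqslant2^{m-3}+1=q+1. \tag{1}$$

This holds for $F_3=2$ and $F_4=3$, and for $m\geqslant5$ induction gives $F_m\leqslant2^{m-4}+2^{m-5}+2\leqslant2^{m-3}+1$. By (1),

$$t_{2m}-1\leqslant9q,\qquad t_{2m+1}-1\leqslant13q .$$

These are the right endpoints of the fourth and eighth blocks. So we may take $h=2$ and $h=3$ respectively, which gives $2m$ and $2m+1$ tests. ∎

**Example.** Take $n=t_7=14$ and $f=x_6\vee x_{12}$, the instance worked out in [1]. Here $q=1$ and $h=3$. In Table 2, the first three tests find the block of $v$. That block has one element, so the second bisection needs no test. The last four tests find $u$.

| test | positions of the ones | value of $f$ | conclusion |
|---|---|---|---|
| 1 | 11–14 | 1 | $v>9$ |
| 2 | 13–14 | 0 | $v\leqslant11$ |
| 3 | 12–14 | 1 | $v=11$ |
| 4 | 1–8 | 1 | $u\leqslant8$ |
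| 5 | 1–4 | 0 | $u>4$ |
| 6 | 1–6 | 1 | $u\leqslant6$ |
| 7 | 1–5 | 0 | $u=6$ |

*Table 2*

**Remark 1.** For $m\geqslant3$ the Fibonacci numbers enter only through the bounds $1\leqslant F_m\leqslant2^{m-3}+1$. For such $m$, Theorem 2 therefore holds with $F_m$ replaced by any integer in this range.

**Remark 2.** The method of [6] can also be adapted to prove Theorem 2. One then has to construct an order-preserving prefix code in which $v$ has a word of length $k-\lceil\log_2v\rceil$, evaluate the sum $\sum_{v<t_k}2^{\lceil\log_2v\rceil}$, and bound it by $2^k$ with an estimate such as (1). The three rows of Table 1 replace both the coding lemma and the summation. They likewise replace the recursive construction of strategies in [1].
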